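\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{\mathsf{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\crit}{\sigma_{\mathrm{c}}}

\title{A Sharp Damping Threshold for Tight Voltage Regulation in Moderately Loaded Lossless Multi-Machine Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how much machine damping is needed to combine tight voltage regulation with good rotor angle performance in networks of any size. We consider linearized lossless networks of one-axis generators with constant power loads at their terminals. The topology is arbitrary, while connection strengths, line angles and machine loading obey explicit bounds. A damping threshold is derived from the zero dynamics of the voltage loop. Above it, automatic voltage regulators (AVRs) of sufficiently high gain stabilize every such network, with performance bounds independent of its size. The threshold is sharp if the machine set contains its own worst case, as it does for identical machines. Below it, there are radial networks in which every excitation controller must accept either a fixed voltage deviation or rotor swings that grow exponentially with the number of machines. These networks are minimum phase, and with high-gain AVRs their poles stay uniformly in the left half-plane. The absence of non-minimum phase zeros therefore does not rule out a fundamental limitation in a large power system.
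\end{abstract}

\section{Introduction}

Fast automatic voltage regulators (AVRs) help generators stay in synchronism after a fault, but they can remove damping from the electromechanical modes \citep{demello,kundur}. Whether this conflict can be designed away is a question about zero dynamics. Non-minimum phase (NMP) zeros restrict every controller \citep{seron}, whereas the output of a square minimum phase plant can be regulated with arbitrary accuracy \citep{kwakernaak}. Zeros are therefore computed to screen control loops in large grids \citep{martins}, and recently also in converter networks \citep{yaermaimaiti}.

\citet{bjork19} characterize the zeros of a single-machine infinite bus (SMIB) model analytically. Without direct damping, they find that the voltage loop has a pair of imaginary zeros, and that the AVR can create NMP zeros in the loop from injected active power to bus angle. The multi-machine case is left open. In the SMIB model, any positive damping makes the voltage loop minimum phase, so that the voltage can be held constant while the rotor swing dies out. We ask if this remains true in a network.

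Existing theory for large networks does not settle the question. In \citep{pates,paganini,bjork20}, voltage magnitudes are constant and reactive power has no influence on the angles. The machines are then coupled through a symmetric Laplacian. We will see that this is not the limit of a loaded network as the AVR gains grow. \citet{ishizaki} include flux dynamics and obtain exact passivity conditions, with constant field voltages. The certificates of \citet{niehues} and \citet{wang} account for line loading. They are sufficient conditions for stability of devices with voltage droop, and do not address the best achievable performance.

Exponential growth of disturbances in stable chains is known from other settings. It occurs in vehicle platoons with asymmetric control laws \citep{tangerman,herman}, and line losses cause direction-dependent wave growth in the continuum grid model of \citet{thorp}. The underlying behavior of nonsymmetric Toeplitz matrices is described by \citet{reichel}, see also \citet{hatano}. We borrow from this literature the use of decaying approximate eigenvectors and of diagonal similarity transformations. The idea of separating network and machines by a half-plane follows \citet{pates}. In our problem, the asymmetry comes neither from losses nor from a particular control law. It is forced by the regulation objective.

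The contribution of this paper is an explicit damping threshold for linearized lossless networks of one-axis generators, under the bounds on parameters and loading in Assumptions~\ref{as:machines}--\ref{as:loading}. Above the threshold, proportional AVRs achieve arbitrarily tight regulation in every such network, with size-independent bounds on the rotor swings (Theorem~\ref{th:above}). Below it, no controller can do so, not even a centralized one that knows the disturbance (Theorem~\ref{th:below}). The obstruction appears in radial networks that are minimum phase and are stabilized by ordinary AVRs. For high AVR gains, the loops from active power to phase angle are minimum phase in both cases (Corollary~\ref{co:ptheta}), so they give no warning either.

Section~\ref{sec:model} presents the model and Section~\ref{sec:limits} derives the limitations. Section~\ref{sec:numbers} evaluates the threshold for typical machine data, and Section~\ref{sec:conclusions} gives conclusions.

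\section{Model}
\label{sec:model}

\subsection{Network Model}

Consider a lossless network with machine buses $i=1,\dots,n$ and one or more infinite buses. Every machine has a path to an infinite bus. Buses with neither machine nor load are removed by Kron reduction, and all assumptions refer to the reduced network. Bus $i$ has voltage $V_ie^{j\theta_i}$, a machine of rating $S_i>0$ that delivers $P_i+jQ_i$, and a constant power load $P_{Li}+jQ_{Li}$. With powers in per unit of the local rating,
\begin{equation}
\label{eq:flow}
\begin{aligned}
S_i(P_i-P_{Li})&=\sum_{l\ne i} b_{il}V_iV_l\sin(\theta_i-\theta_l),\\
S_i(Q_i-Q_{Li})&=b_{ii}V_i^2-\sum_{l\ne i} b_{il}V_iV_l\cos(\theta_i-\theta_l).
\end{aligned}
\end{equation}
Here $b_{il}=b_{li}$ are the line susceptances and $b_{ii}$ includes any reactive shunt.

\subsection{Synchronous Machine and Excitation Control}

As in \citep{bjork19}, each machine follows the one-axis model \citep{sauer}. Omitting the index $i$,
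\begin{equation}
\label{eq:machine}
\dot\delta=\omega,\qquad M\dot\omega=P_m-P-D\omega,\qquad
T_{do}'\dot E=-\frac{x_d}{x_d'}E+\frac{x_d-x_d'}{x_d'}V\cos\varepsilon+E_f,
\end{equation}
where $E$ is the transient voltage, $E_f$ the field voltage and $\varepsilon=\delta-\theta$ the load angle. The terminal powers satisfy
\begin{equation}
\label{eq:phasor}
\frac{EV}{x_d'}e^{j\varepsilon}=Q+\frac{V^2}{x_d'}+jP.
\end{equation}
The mechanical power $P_m$ is constant and $E_f$ is the control input. By an AVR we mean the law $E_{fi}=K_i(V_{\mathrm{ref},i}-V_i)$, with the reference chosen to give the operating point under study.

\subsection{Linearized Multi-Machine Model}

A star marks the operating point. For each machine and line, define
\[
\chi=Q^*+\frac{V^{*2}}{x_d'},\qquad a-jc=\frac{1}{\chi+jP^*},\qquad
w_{il}=b_{il}V_i^*V_l^*\cos(\theta_i^*-\theta_l^*),\qquad \tau_{il}=\tan(\theta_i^*-\theta_l^*).
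\]
Note that $c/a=P^*/\chi=\tan\varepsilon^*$. From now on $\delta$, $\omega$, $\phi$, $p$ and $q$ are the vectors of deviations in rotor angle, speed, bus angle, $P$ and $Q+V^2/x_d'$. The relative deviations in $V$ and $E$ are $v$ and $e$. Machine parameters act as diagonal matrices, and vectors are extended by zero to the infinite buses.

We use the inner product $\ip{x}{y}=\sum_iS_i\bar x_iy_i$ with norm $\|x\|$. Thus $\|\omega\|^2$ is comparable to the kinetic energy of the oscillation. For signals, $\|x\|_2^2=\int_0^\infty\|x(t)\|^2dt$. Let
\[
(L\phi)_i=\frac1{S_i}\sum_l w_{il}(\phi_i-\phi_l),\qquad
(F\phi)_i=\frac1{S_i}\sum_l w_{il}\tau_{il}(\phi_i-\phi_l).
\]
The matrix $L$ is self-adjoint, and the adjoint of $F$ is $(F^\dagger v)_i=S_i^{-1}\sum_lw_{il}\tau_{il}(v_i+v_l)$. Linearizing \eqref{eq:flow}, the logarithm of \eqref{eq:phasor}, and \eqref{eq:machine} gives
\begin{align}
p&=L\phi+F^\dagger v, & q&=F\phi+Nv,\label{eq:net}\\
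\delta&=\phi+ap-cq, & e&=aq+cp-v,\label{eq:kin}\\
\dot\delta&=\omega, & M\dot\omega&=-D\omega-p,\label{eq:swing}\\
\dot e&=-f_1e+f_2q+u,\label{eq:field}
\end{align}
where $N=L+2(\chi-Q_L)$, $f_2=(x_d-x_d')/(T_{do}'E^{*2})$ and $f_1=x_d/(x_d'T_{do}')+\chi f_2$. The input $u$ is the deviation in $E_f$ divided by $T_{do}'E^*$. With AVRs, $u=-\kappa v$, where $\kappa_i=K_iV_i^*/(T_{do,i}'E_i^*)$.

Performance is measured by the response to a \emph{speed disturbance}
\begin{equation}
\label{eq:init}
\delta(0)=e(0)=0,\qquad \omega(0)=\omega_0,
\end{equation}
which represents the acceleration of the rotors during a brief fault.

\subsection{Admissible Networks}

Fix a set $\K$ of machine data and numbers $d>0$ and $0<\tau\le1$.

\begin{assumption}[Machines]
\label{as:machines}
At every machine bus, $(M,D,T_{do}',x_d,x_d',V^*,P^*,Q^*,Q_L)\in\K$. The set $\K$ is compact, and on it $M,D,T_{do}',x_d',V^*,\chi>0$ and $P^*\ge0$. Write
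\[
M_0=\min_\K M,\qquad \sigma=\min_\K D/M,\qquad a_0=\min_\K a,\qquad c_0=\max_\K c.
\]
We assume that $c_0>0$ and that one \emph{reference machine} in $\K$ attains all four values.
\end{assumption}

The reference machine is needed only to show sharpness. It exists automatically if all machines have the same per unit data.

\begin{assumption}[Lines]
\label{as:lines}
Every line has $w_{il}>0$ and $|\tau_{il}|\le\tau$. Every machine bus has $\sum_lw_{il}\le dS_i$.
\end{assumption}

\begin{assumption}[Moderate loading]
\label{as:loading}
The number $\gamma=c_0\tau d$ is at most $1/4$, and on $\K$,
\begin{equation}
\label{eq:loading}
g:=\chi-2Q_L-2d\tau^2>0,\qquad
\tan^2\varepsilon^*<\frac{4g\chi}{g^2+4\chi^2+2gd(1+\tau^2)}.
\end{equation}
\end{assumption}

A network that satisfies these assumptions is called \emph{admissible}. Its size, topology, ratings, active loads and shunts are otherwise free. Since \eqref{eq:loading} implies $\tan\varepsilon^*<1$, we have $\gamma<a_0d$. Below, $C$ and $K_0$ denote positive constants that depend only on $(\K,d,\tau)$ and may increase from line to line.

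\section{Multi-Machine Control Limitations}
\label{sec:limits}

We first identify the zero dynamics of the voltage loop, that is, of the system from $u$ to $v$. We then derive the threshold and study each side of it.

\subsection{Zero Dynamics of the Voltage Loop}

Let $J=I+aL-cF$. By \eqref{eq:net} and \eqref{eq:kin},
\begin{equation}
\label{eq:delta}
\delta=J\phi+(aF^\dagger-cN)v.
\end{equation}
Write $\Xi^2=\ip{\phi}{L\phi}=\sum_{\text{lines}}w_{il}|\phi_i-\phi_l|^2$, which is positive for $\phi\neq0$.

\begin{lemma}
\label{le:static}
In every admissible network,
\begin{equation}
\label{eq:basic}
\|L\phi\|^2\le2d\,\Xi^2,\qquad \|F\phi\|^2\le2d\tau^2\,\Xi^2,\qquad \Real\ip{L\phi}{J\phi}\ge\tfrac12\Xi^2.
\end{equation}
Equations \eqref{eq:net} and \eqref{eq:kin} determine $\phi,p,q,e$ as linear functions of $(\delta,v)$ with norms at most $C$. If we write $e=\Lambda\delta+\Psi v$, then
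\begin{equation}
\label{eq:accretive}
\Real\ip{v}{\chi\Psi v}\ge\|v\|^2/C.
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds follow from the Cauchy--Schwarz inequality at each bus, since each line is counted at most twice. They give $|\ip{L\phi}{cF\phi}|\le2\gamma\Xi^2\le\Xi^2/2$, and hence the third bound. As $\Xi^2\le\|\phi\|\|L\phi\|$, the norms of $L$, $F$ and $N$ are at most $C$. From \eqref{eq:basic}, $\Xi\le C\|J\phi\|$. The identity $\phi=J\phi-aL\phi+cF\phi$ then yields $\|J^{-1}\|\le C$, and \eqref{eq:delta} gives the second claim. Inequality \eqref{eq:accretive} is proved in Appendix~\ref{app:fast}.
\end{proof}

In particular $\Psi$ is invertible. The model is therefore well posed, $(\delta,\omega,v)$ can be taken as its state, and the voltage loop has relative degree one. Setting $v=0$ leaves the zero dynamics
\begin{equation}
\label{eq:zerodyn}
M\ddot\delta+D\dot\delta+LJ^{-1}\delta=0.
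\end{equation}
With $m(s)=Ms^2+Ds$, the zeros are the roots of $\det(m(s)J+L)$.

\begin{remark}[Loss of reciprocity]
For $n=1$, $LJ^{-1}$ is a positive number and \eqref{eq:zerodyn} is stable for all $D>0$. With $D=0$ and no load or shunt, it gives the imaginary zeros in \citep{bjork19}. For $n>1$, the term $cF$ generally makes $LJ^{-1}$ non-self-adjoint. A swing changes the reactive power drawn by the loaded lines. A machine that holds its voltage must supply this power, which shifts its load angle. The sign of the shift depends on whether the swinging neighbor is upstream or downstream.
\end{remark}

The next lemma describes the effect of high AVR gains.

\begin{lemma}
\label{le:gain}
Let $K_i\ge K\ge K_0$ for all $i$, and let $\Real s\ge-1$. Complex vectors that satisfy \eqref{eq:net}, \eqref{eq:kin}, $\omega=s\delta$ and
\begin{equation}
\label{eq:avr}
\kappa v=-(s+f_1)e+f_2q
\end{equation}
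obey $K\|v\|\le C(\|\omega\|+\|p\|+\|q\|)$.
\end{lemma}

\begin{proof}
Insert $se=\Lambda\omega+s\Psi v$ in \eqref{eq:avr} and bound $f_1e$ using \eqref{eq:kin}. This gives
\[
\|(\kappa+(s+1)\Psi)v\|\le C(\|\omega\|+\|p\|+\|q\|+\|v\|).
\]
By Lemma~\ref{le:static}, $|\arg\ip{v}{\chi\Psi v}|\le\psi$ for $v\neq0$ and a fixed $\psi<\pi/2$. Multiplication by $s+1$ changes the argument by at most $\pi/2$. Hence
\[
|\ip{v}{\chi(\kappa+(s+1)\Psi)v}|\ge\cos\psi\,\ip{v}{\chi\kappa v}\ge K\|v\|^2/C.
\]
Combine the two bounds and absorb $C\|v\|$ by taking $K_0$ large.
\end{proof}

\subsection{The Damping Threshold}

Let $X_0=a_0+(1-\gamma^2)/(2d)$. The threshold $\crit>0$ is defined by
\begin{equation}
\label{eq:threshold}
\frac1{M_0\crit^2}=\min_{y>0}\left[X_0(1+y)+\frac{dX_0^2}{2\gamma^2}\,\frac{(1+y)^3}{y}\right].
\end{equation}
It has a geometric meaning. For $X>0$, put
\[
R(X,Y)=\frac{Y^2}{X(X^2+Y^2)}.
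\]
Completing the square shows that
\begin{equation}
\label{eq:roottest}
M_0(s^2+\sigma s)=-\frac1{X+jY}\ \text{ has a root with }\Real s>0
\quad\Longleftrightarrow\quad R(X,Y)>M_0\sigma^2.
\end{equation}
The substitution $X=X_0(1+y)$ shows that $M_0\crit^2$ is the maximum of $R$ on the parabola
\begin{equation}
\label{eq:parabola}
X=X_0+\frac{dY^2}{2\gamma^2}.
\end{equation}
The tangents of this parabola are the lines $X-kY=X_k$, where $X_k=X_0-\gamma^2k^2/(2d)$. The next lemma uses them to confine the compliance $\ip{L\phi}{J\phi}/\|L\phi\|^2$ of every admissible network.

\begin{lemma}
\label{le:network}
If $k$ is real and $\gamma(1+k^2)\ge2$, then in every admissible network
\[
\Real\big[(1+jk)\ip{L\phi}{J\phi}\big]\ge X_k\|L\phi\|^2\qquad\text{for all }\phi\in\mathbb C^n.
\]
\end{lemma}

\begin{proof}
Put $p=L\phi$ and $z=\gamma(1+jk)$. Orient each line $(i,l)$ so that $\tau_{il}\ge0$. Summing over lines instead of buses,
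\[
\|p\|^2+d(1+jk)\ip{p}{cF\phi}=\sum_{\text{lines}}w_{il}(\phi_i-\phi_l)\,y_{il},\qquad
y_{il}=(1+z\lambda)\bar p_i-(1-z\lambda')\bar p_l.
\]
Here $\lambda=c_i\tau_{il}/(c_0\tau)$ and $\lambda'=c_l\tau_{il}/(c_0\tau)$ lie in $[0,1]$, with $c=0$ at infinite buses. The convex function $|1+z\lambda|^2+|1-z\lambda'|^2$ has the corner values $2$, $2\pm2\gamma+|z|^2$ and $2+2|z|^2$. Since $|z|^2\ge2\gamma$, the last is the largest. Therefore
\[
|y_{il}|^2\le2(1+|z|^2)(|p_i|^2+|p_l|^2).
\]
Apply $2\Real(xy)\le2d|x|^2+|y|^2/(2d)$ on each line and use Assumption~\ref{as:lines}:
\[
2\|p\|^2+2d\Real\big[(1+jk)\ip{p}{cF\phi}\big]\le2d\,\Xi^2+(1+|z|^2)\|p\|^2.
\]
The claim follows from $\ip{p}{J\phi}=\Xi^2+\ip{p}{ap}-\ip{p}{cF\phi}$ and $X_k=a_0+(1-|z|^2)/(2d)$.
\end{proof}

Above the threshold, one of these tangents has all machines on its other side.

\begin{lemma}
\label{le:machine}
If $\sigma>\crit$, there are $k>0$ with $\gamma(1+k^2)\ge2$ and $\vartheta>0$ such that
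\[
X_k+\Real\frac{1+jk}{m(s)}\ge\vartheta\Big(1+\frac1{|m(s)|}\Big)
\]
for every machine in $\K$ and every $s\ne0$ with $\Real s\ge0$ and $\Imag s\ge0$.
\end{lemma}

The proof is given in Appendix~\ref{app:tangent}.

\subsection{AVR Control above the Threshold}

\begin{theorem}
\label{th:above}
Let Assumptions~\ref{as:machines}--\ref{as:loading} hold and let $\sigma>\crit$. Then the voltage loop of every admissible network is minimum phase. There are $K_0$ and $C$, depending only on $(\K,d,\tau)$, such that any AVR gains $K_i\ge K\ge K_0$ make the network asymptotically stable, with
\begin{equation}
\label{eq:upper}
\|\omega\|_2+K\|v\|_2\le C\|\omega_0\|
\end{equation}
for every speed disturbance \eqref{eq:init}.
\end{theorem}

\begin{proof}
\emph{Step 1: a frequency domain estimate.} Regard $v$ as an input to \eqref{eq:net}--\eqref{eq:swing}. Let $\Real s\ge0$, $s\neq0$, and consider complex vectors that satisfy \eqref{eq:net}, \eqref{eq:kin} and
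\begin{equation}
\label{eq:forced}
m(s)\delta+p=r.
\end{equation}
The Laplace transform of the response to \eqref{eq:init} has $r=M\omega_0$. By conjugation we may assume $\Imag s\ge0$. Take $k$ and $\vartheta$ from Lemma~\ref{le:machine}.

By \eqref{eq:basic}, $\Real[(1+jk)\ip{L\phi}{J\phi}]\ge\Xi^2/2-C\|L\phi\|^2$. Form a convex combination of this bound, with a small weight, and that of Lemma~\ref{le:network}. For a fixed $\vartheta'>0$, we obtain
\[
\Real\big[(1+jk)\ip{L\phi}{J\phi}\big]\ge\vartheta'\Xi^2+(X_k-\vartheta/2)\|L\phi\|^2.
\]
Next,
\[
\ip{p}{\delta}-\ip{L\phi}{J\phi}=\ip{L\phi}{(aF^\dagger-cN)v}+\ip{v}{F\phi}+\ip{F^\dagger v}{ap-cq}.
\]
By \eqref{eq:basic}, this difference and $\|p\|^2-\|L\phi\|^2$ both have modulus at most $C\|v\|(\Xi+\|v\|)$. With Lemma~\ref{le:machine},
\[
\Real\big[(1+jk)\ip{p}{\delta+m^{-1}p}\big]\ge\vartheta'\Xi^2+\tfrac\vartheta2\ip{p}{(1+|m|^{-1})p}-C\|v\|(\Xi+\|v\|).
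\]
The left side equals $\Real[(1+jk)\ip{p}{m^{-1}r}]$. All $|m_i(s)|$ are within fixed factors of $\zeta=|s|(1+|s|)$, so Young's inequality gives
\begin{equation}
\label{eq:main}
\Xi^2+\Big(1+\frac1\zeta\Big)\|p\|^2\le C\Big(\|v\|^2+\frac{\|r\|^2}{\zeta(1+\zeta)}\Big).
\end{equation}

\emph{Step 2: the zero dynamics.} With $v=r=0$, \eqref{eq:main} forces $\phi=0$. There is no zero at $s=0$ either, since $L$ is invertible. Hence \eqref{eq:zerodyn} is asymptotically stable.

With $v=0$ and $r=M\omega_0$, \eqref{eq:main} gives $\|p\|\le C\|\omega_0\|$. Since $\omega=(Ms+D)^{-1}(r-p)$, Parseval's theorem yields $\|\omega\|_2\le C\|\omega_0\|$. In the time domain,
\[
\frac{d}{dt}\Big[\ip{\delta}{M\omega}+\tfrac12\ip{\delta}{D\delta}\Big]=\ip{\omega}{M\omega}-\ip{L\phi}{J\phi}.
\]
The bracket vanishes at $t=0$ and as $t\to\infty$. By \eqref{eq:basic}, $\int_0^\infty\Xi^2dt\le C\|\omega\|_2^2$. The response with $v=0$ thus satisfies
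\begin{equation}
\label{eq:ideal}
\|\omega\|_2+\|p\|_2+\|q\|_2\le C\|\omega_0\|.
\end{equation}

\emph{Step 3: closing the loop.} With $r=0$, \eqref{eq:main} shows that the stable transfer matrix from $v$ to $(\omega,p,q)$ has norm at most $C$ for $\Real s\ge0$. The point $s=0$ is included by continuity. For a closed-loop eigenvector with $\Real s\ge0$, Lemma~\ref{le:gain} gives $K\|v\|\le C\|v\|$. If $K_0$ is large, then $v=0$, and Step~2 gives $\delta=\omega=0$. This proves stability.

For the response to \eqref{eq:init}, superposition and \eqref{eq:ideal} give
\[
\|\omega\|_2+\|p\|_2+\|q\|_2\le C(\|\omega_0\|+\|v\|_2).
\]
By Lemma~\ref{le:gain} on the imaginary axis, $K\|v\|_2$ is at most $C$ times the left side. Absorbing $\|v\|_2$ proves \eqref{eq:upper}.
\end{proof}

\subsection{Arbitrary Excitation Control below the Threshold}

For $h\ge0$, a \emph{corridor} of length $n$ is a path with buses $0,\dots,n+1$. The two ends are infinite buses. Bus $i=1,\dots,n$ has a reference machine, all voltage magnitudes are equal, and
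\[
S_i=\exp(2hi),\qquad w_{i,i+1}=\frac{d\exp(h(2i+1))}{2\cosh h},\qquad \tau_{i,i+1}=\tau.
\]
Active loads and shunts are chosen so that \eqref{eq:flow} holds. Power flows toward bus $n+1$. Since $w_{i-1,i}+w_{i,i+1}=dS_i$, the corridor is admissible.

\begin{theorem}
\label{th:below}
Let Assumptions~\ref{as:machines}--\ref{as:loading} hold and let $\sigma<\crit$. There are $h,\alpha,C,K_0>0$ and $\rho\in(0,1)$ such that the corridor of every length $n$ has the following properties. In (b) and (c), $\omega_0$ is a speed disturbance at machine $n$ only.
\begin{itemize}
\item[(a)] All zeros of the voltage loop satisfy $\Real s\le-\alpha$. The nonreal zeros have $\Real s=-\sigma/2$.
\item[(b)] For every locally integrable input $u$ on $[0,\infty)$,
\begin{equation}
\label{eq:lower}
\|v\|_2+\rho^{\,n}\|\omega\|_2\ge\|\omega_0\|/C.
\end{equation}
\item[(c)] With any AVR gains $K_i\ge K_0$, all closed-loop poles satisfy $\Real s\le-\alpha$, and yet
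\[
\|\omega\|_2\ge\rho^{-n}\|\omega_0\|/C.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Multiply component $i$ of every vector by $\sqrt{S_i}$, so that the norm becomes Euclidean. With the shift $(Ux)_i=x_{i+1}$,
\[
L=d\Big(I-\frac{U+U^\T}{2\cosh h}\Big),\qquad
F=d\tau\Big(I\tanh h-\frac{U-U^\T}{2\cosh h}\Big).
\]
Now $m(s)=M_0(s^2+\sigma s)$ is a scalar, and \eqref{eq:forced} reads
\begin{equation}
\label{eq:AB}
A\phi+Bv=r,\qquad A=mJ+L=A_0I-A_+U-A_-U^\T.
\end{equation}
The matrix $B=F^\dagger+m(a_0F^\dagger-c_0N)$ is tridiagonal, with entries bounded independently of $n$ for bounded $s$. In terms of $\nu=d(a_0+1/m)$ and $\mu=1-\gamma\tanh h>\gamma$,
\[
A_0=m(\nu+\mu),\qquad A_\pm=\frac{m(\nu\mp\gamma)}{2\cosh h}.
\]
These three coefficients are polynomials in $s$.

\emph{Step 1: choice of $h$ and of a test point $s_0$.} Start from the maximizer of $R$ on \eqref{eq:parabola} and increase $X$ slightly, keeping $R(X,Y)>M_0\sigma^2$. By \eqref{eq:roottest}, $m(s_0)=-1/(X+jY)$ for some $s_0$ with $\Real s_0>0$. At $s_0$, we have $\nu=-\nu_1-j\nu_2$ with
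\begin{equation}
\label{eq:inside}
\nu_1>\frac{1-\gamma^2}2+\frac{\nu_2^2}{2\gamma^2}.
\end{equation}
In particular $\nu_1>\gamma$, so we may define $h>0$ by $\tanh h=\gamma/(\gamma^2+\nu_1)$. We claim that at $s_0$ both roots of
\begin{equation}
\label{eq:char}
(\nu-\gamma)\xi^2-2(\nu+\mu)\xi\cosh h+\nu+\gamma=0
\end{equation}
lie in the open unit disc.

To see this, keep $h$ fixed and let $\nu=-x-jy$ vary, with $x>0$. A root $\xi=e^{j\psi}$ requires
\[
\cos\psi=\frac{(x-\mu)\cosh h}{x},\qquad \sin\psi=\frac{\mu y\cosh h}{\gamma x},
\]
and hence
\[
G(x,y):=x^2\tanh^2h-2\mu x+\mu^2(1+y^2/\gamma^2)=0.
\]
The set $\{G<0\}$ is convex and lies in $x>0$, where $\nu\ne\gamma$. The number of roots in the unit disc is therefore constant on it. It contains $(\mu,0)$, where both roots have $|\xi|^2=(\mu-\gamma)/(\mu+\gamma)<1$. It also contains $(\nu_1,\nu_2)$. Indeed, $\mu=\nu_1/(\gamma^2+\nu_1)$, so that
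\[
G(\nu_1,\nu_2)/\mu^2=1-\gamma^2-2\nu_1+\nu_2^2/\gamma^2<0
\]
by \eqref{eq:inside}. This proves the claim. Fix $\rho_0<\rho<1$, with $\rho_0$ larger than the moduli of both roots.

\emph{Step 2: the zeros.} Let $\mathcal Z$ be the set of $s$ for which $A_+A_-=0$, or $A_0^2=4A_+A_-\cos^2\psi$ for some real $\psi$. The eigenvalues of $A$ are $A_0-2\sqrt{A_+A_-}\cos(l\pi/(n+1))$, $l=1,\dots,n$. Hence $\mathcal Z$ contains the zeros for all $n$.

If $m=0$, then $A_0=d$ and $A_\pm=d/(2\cosh h)$, so $s\notin\mathcal Z$. On $\mathcal Z$ we therefore have either $\nu=\pm\gamma$ or
\begin{equation}
\label{eq:quadratic}
(1-\beta)\nu^2+2\mu\nu+\mu^2+\beta\gamma^2=0,\qquad 0\le\beta\le\cosh^{-2}h<1.
\end{equation}
This quadratic has positive coefficients and discriminant $4\beta(\mu^2-(1-\beta)\gamma^2)\ge0$. Its roots are thus negative and uniformly bounded. In all cases $\nu$ is real and bounded, with $\nu\le\gamma<a_0d$. It follows that
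\[
M_0(s^2+\sigma s)+\lambda=0,\qquad \lambda=\frac1{a_0-\nu/d},
\]
with $\lambda$ in a compact subset of $(0,\infty)$. Hence $\mathcal Z\subset\{\Real s<-\alpha\}$ for some $\alpha\in(0,1]$, and its nonreal points have real part $-\sigma/2$. This proves (a).

\emph{Step 3: arbitrary inputs.} We may assume that $\|v\|_2$ and $\|\omega\|_2$ are finite. Let a hat denote the Laplace transform at $s_0$. Then $\|\hat x\|\le C\|x\|_2$ for $x=v,\omega$, and $\hat\delta=\hat\omega/s_0$. Equation \eqref{eq:AB} holds for $\hat\phi$ and $\hat v$, with $r=M_0\omega_0$.

Put $|x|_\rho=\max_i\rho^{-i}|x_i|$. Tridiagonal matrices with bounded entries are bounded in this norm, uniformly in $n$. Rows $1,\dots,n-1$ of \eqref{eq:AB} form a second order recurrence for $\hat\phi$. It starts from $\hat\phi_0=0$ and $\hat\phi_1$, is driven by $B\hat v$, and has the characteristic equation \eqref{eq:char}. Therefore
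\[
|\hat\phi_i|\le C\rho_0^{\,i}|\hat\phi_1|+C\sum_{l<i}\rho_0^{\,i-l}|(B\hat v)_l|.
\]
Summing the geometric series, and then using row $n$, gives
\begin{equation}
\label{eq:weighted}
|\hat\phi|_\rho+\rho^{-n}\|\omega_0\|\le C\big(|\hat\phi_1|+|\hat v|_\rho\big).
\end{equation}
By Lemma~\ref{le:static},
\begin{equation}
\label{eq:phi1}
|\hat\phi_1|\le C(\|\hat\omega\|+\|\hat v\|).
\end{equation}
Since $\rho^n|\hat v|_\rho\le\|\hat v\|$, (b) follows.

\emph{Step 4: the closed-loop poles.} Let $K=\min_iK_i$ and suppose that there is an eigenvector with $\Real s\ge-\alpha$. By Lemma~\ref{le:static}, $|m|\|\delta\|=\|p\|\le C(\|\delta\|+\|v\|)$. There is thus a radius $R_0$, independent of $n$ and the gains, such that $|s|\ge R_0$ implies $\|\delta\|\le C\|v\|/|s|^2$. In that case $\|\omega\|+\|p\|+\|q\|\le C\|v\|$, and Lemma~\ref{le:gain} gives $v=0$ for large $K_0$.

The remaining $s$ form a compact set that does not meet $\mathcal Z$. Choose $z$ with $z^2=A_-/A_+$ and let $Z=\diag(z,z^2,\dots,z^n)$. Both $|z|$ and $1/|z|$ are bounded on this set. Conjugation by $Z$ therefore keeps tridiagonal matrices with bounded entries bounded. The matrix
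\[
Z^{-1}AZ=A_0I-A_+z(U+U^\T)
\]
is normal. Its eigenvalues have the form $A_0-2A_+z\cos\psi$ and are bounded away from zero by compactness. Hence \eqref{eq:AB} with $r=0$ gives $\|Z^{-1}\phi\|\le C\|Z^{-1}v\|$. The right side of \eqref{eq:avr} is tridiagonal in $\phi$ and $v$, so $K\|Z^{-1}v\|\le C\|Z^{-1}v\|$. Again $v=0$ for large $K_0$.

In both cases $A\phi=0$ with $s\notin\mathcal Z$, so the eigenvector vanishes. This proves the claim on the poles.

\emph{Step 5: amplification with AVRs.} At $s_0$, \eqref{eq:avr} and \eqref{eq:weighted} give $K|\hat v|_\rho\le C(|\hat\phi_1|+|\hat v|_\rho)$. For large $K_0$ we get $|\hat v|_\rho\le C|\hat\phi_1|/K$. Since $\|\hat v\|\le C|\hat v|_\rho$, \eqref{eq:phi1} reduces to $|\hat\phi_1|\le C\|\hat\omega\|$. Inserting both bounds in \eqref{eq:weighted} completes the proof of (c).
\end{proof}

\begin{remark}[Scope of the limitation]
Inequality \eqref{eq:lower} holds for every input signal. It covers power system stabilizers, wide-area controllers and nonlinear or time-varying laws acting on the linearized plant. None of them can prevent the amplification without moving the terminal voltages by an amount that is independent of $n$.
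\end{remark}

\begin{remark}[Equal ratings]
\label{re:equal}
Unequal ratings serve to reach the exact threshold and a uniform margin $\alpha$. Define $\crit'$ by \eqref{eq:threshold} with $X_0$ replaced by $a_0+1/(2d)$. If $\sigma<\crit'$, Step~1 can be carried out with $h=0$, where $G=1-2x+y^2/\gamma^2$. For each $n$, the zeros still satisfy the quadratic in \eqref{eq:quadratic} with $\beta<1$. Corridors of equally rated machines are then minimum phase and obey \eqref{eq:lower}.
\end{remark}

\subsection{Active Power Injection and Phase Angle Measurement}

Now let active power be injected at a nonempty set $\I$ of machine buses, and let the phase angles be measured at the same buses. For the undamped SMIB model, loops of this type are NMP when the AVR gain is high \citep{bjork19}.

\begin{corollary}
\label{co:ptheta}
In Theorem~\ref{th:above}, and for the corridors of Theorem~\ref{th:below}, $K_0$ can be chosen so that this loop has no zeros with $\Real s\ge0$, for any $\I$ and any AVR gains $K_i\ge K_0$.
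\end{corollary}

\begin{proof}
A zero at $s$ gives a nontrivial solution proportional to $\exp(st)$ of the closed-loop equations, with the equation for $p_i$ in \eqref{eq:net} replaced by $\phi_i=0$ for $i\in\I$. We check that the two stability proofs exclude such solutions.

The principal submatrices of $L$, $F$ and $J$ on the complement of $\I$ belong to the admissible network in which the buses in $\I$ are made infinite. Thus $\phi$ and $q$ are still bounded functions of $(\delta,v)$. So is $p$, since $p_i=(\delta_i+c_iq_i)/a_i$ for $i\in\I$. Appendix~\ref{app:fast} uses the active power balance only in the product $\ip{\phi}{p}$, which is unchanged. Hence Lemmas~\ref{le:static} and~\ref{le:gain} remain valid.

For $i\in\I$, the swing equation and \eqref{eq:kin} give
\[
p_i=\frac{c_im_i}{1+a_im_i}\,q_i,\qquad \omega_i=-\frac{c_is}{1+a_im_i}\,q_i.
\]
Both factors are bounded for $\Real s\ge0$, uniformly on $\K$.

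For $\sigma>\crit$, repeat Step~1 of the proof of Theorem~\ref{th:above}, summing $\ip{p}{\delta}$ over $i\notin\I$ only. The identity $\ip{F^\dagger v}{\phi}=\ip{v}{F\phi}$ is unaffected because $\phi$ vanishes on $\I$. Together with the last display, this gives $\|\omega\|+\|p\|+\|q\|\le C\|v\|$, and Step~3 applies.

For a corridor, repeat Step~4 of the proof of Theorem~\ref{th:below} with $\Real s\ge0$. The matrix $U+U^\T$ is replaced by a principal submatrix, which is again symmetric with spectrum in $[-2,2]$. By the last display, the right side of \eqref{eq:avr} remains tridiagonal with bounded entries.

In both cases $v=0$, and then the whole solution vanishes.
\end{proof}

\subsection{Summary}

Say that voltage regulation is \emph{scalable} if, in every admissible network and after every speed disturbance, $\|v\|_2$ can be made arbitrarily small while $\|\omega\|_2\le C\|\omega_0\|$ for a single constant $C$. Under Assumptions~\ref{as:machines}--\ref{as:loading}, regulation is scalable for $\sigma>\crit$ and is not scalable for $\sigma<\crit$. The boundary case $\sigma=\crit$ is not decided here. Local proportional AVRs attain the threshold, so no more elaborate excitation control can lower it.

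The minimum in \eqref{eq:threshold} exceeds $27dX_0^2/(8\gamma^2)$ by an amount between $X_0$ and $3X_0/2$. For small $\gamma$, this gives
\[
\crit\approx\frac{c_0\tau}{X_0}\sqrt{\frac{8d}{27M_0}}.
\]
The required damping is roughly proportional to the product of machine loading and line loading.

\section{Numerical Study}
\label{sec:numbers}

In this section we evaluate the formulas for identical machines with $x_d'=0.3$, $V^*=1$, $P^*=0.9$, $Q^*=0.2$ and $Q_L=0.1$. An inertia constant of $3.5$~s at $60$~Hz gives $M_0=0.0186$. Then $a_0=0.266$, $c_0=0.0677$ and $\varepsilon^*=14.3^\circ$. We take $d=4$. Assumption~\ref{as:loading} holds in all cases in Table~\ref{tab:values}.

\begin{table}[ht]
\centering
\caption{The threshold \eqref{eq:threshold}. The last column is the corresponding damping in per unit power per unit speed.}
\label{tab:values}
\begin{tabular}{ccccc}
\hline
$\tau$ & Line angle & $\gamma$ & $\crit$ [1/s] & Damping [p.u.]\\
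\hline
0.1 & $5.7^\circ$ & 0.027 & 0.14 & 1.0\\
0.2 & $11.3^\circ$ & 0.054 & 0.28 & 1.9\\
0.3 & $16.7^\circ$ & 0.081 & 0.42 & 2.9\\
0.4 & $21.8^\circ$ & 0.108 & 0.55 & 3.9\\
\hline
\end{tabular}
\end{table}

\citet{bjork19} quote 0--3~p.u.\ as typical direct damping, so both sides of the threshold occur for ordinary data. For $\tau=0.2$, the threshold $\crit'$ of Remark~\ref{re:equal} is only about $0.1\%$ below $\crit$.

The rate of amplification can be read from \eqref{eq:char}. With equal ratings and $\sigma\to0$, the point $\nu=-1$ corresponds to an oscillation at $1.6$~Hz. There $1/|\xi|=\sqrt{(1+\gamma)/(1-\gamma)}$. For $\tau=0.4$, the oscillation grows by about $11\%$ at each machine as it travels against the power flow.

\section{Conclusions}
\label{sec:conclusions}

A sharp damping threshold for scalable voltage regulation has been derived for linearized, moderately loaded lossless networks of one-axis generators. Above it, high-gain AVRs give stability, size-independent performance and minimum phase loops from active power to phase angle. Below it, long corridors force a choice between voltage deviations and exponentially large rotor swings. This limitation comes from the zero dynamics, although all zeros lie in the left half-plane. It has no counterpart in the SMIB model.

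The constants $C$ and $K_0$ have not been optimized, and the amplification becomes large only when the total angle across the corridor is large. Exciter lags and ceilings cannot weaken \eqref{eq:lower}, but they may restrict the gains used in Theorem~\ref{th:above}. Damper windings, line losses and saliency change the zero dynamics and will shift the threshold. Finding it for such models is a natural next step.

\appendix

\section{Voltage Response at Fixed Rotor Angles}
\label{app:fast}

We prove \eqref{eq:accretive}. Set $\delta=0$, so that $e=\Psi v$, and write $\eta=\tan\varepsilon^*$. Then $c=a\eta$ and $1/a=\chi(1+\eta^2)$, and \eqref{eq:kin} becomes
\[
\chi e=q-\chi v-\chi\eta\phi,\qquad 0=p-\eta q+\chi(1+\eta^2)\phi.
\]
Take the inner product of $v$ with the first equation and of $\phi$ with the second. Adding real parts and inserting \eqref{eq:net},
\begin{align*}
\Real\ip{v}{\chi e}={}&\big[\Xi^2+\Real\ip{2v-\eta\phi}{F\phi}\big]+\big[\ip{v}{Lv}-\Real\ip{\eta\phi}{Lv}\big]\\
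&+\ip{v}{(\chi-2Q_L)v}-\Real\ip{v}{\eta(3\chi-2Q_L)\phi}+\ip{\phi}{\chi(1+\eta^2)\phi}.
\end{align*}
By \eqref{eq:basic}, the first bracket is at least $-\frac12d\tau^2\|2v-\eta\phi\|^2$ and the second is at least $-\frac12d\|\eta\phi\|^2$. The resulting lower bound is a sum over buses, with weights $S_i$, of the forms
\[
g|v_i|^2-\eta(g+2\chi)\Real(\bar v_i\phi_i)+\Big[\chi(1+\eta^2)-\tfrac12d\eta^2(1+\tau^2)\Big]|\phi_i|^2.
\]
Such a form is positive definite exactly when \eqref{eq:loading} holds. Compactness of $\K$ makes the bound uniform.

\section{The Separating Tangent}
\label{app:tangent}

We prove Lemma~\ref{le:machine}. The upper branch of \eqref{eq:parabola} is given by $X=X_0+\gamma^2k^2/(2d)$ and $Y=\gamma^2k/d$, with $k>0$. Its tangent at this point is $X-kY=X_k$. Choose the $k$ that maximizes $R$. Then $y=\gamma^2k^2/(2dX_0)$ is the minimizer in \eqref{eq:threshold}.

The function in \eqref{eq:threshold} is convex, with derivative
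\[
X_0\left[1-\frac{dX_0}{2\gamma^2}\,\frac{(1+y)^2(1-2y)}{y^2}\right].
\]
Since $\gamma\le1/4$, we have $2dX_0\ge15/16$ and $dX_0/(2\gamma^2)\ge15/4$. At $y=7/15$ the second fraction equals $484/735$, so the derivative is negative there. The minimizer thus exceeds $7/15$, and
\[
\gamma^2k^2=2dX_0y\ge7/16\ge2\gamma-\gamma^2.
\]
This is the inequality $\gamma(1+k^2)\ge2$.

Let $\beta=M_0\crit^2$. In the open first quadrant, the level set $R=\beta$ is the graph of
\[
Y=\sqrt\beta\,X^{3/2}(1-\beta X)^{-1/2},\qquad 0<X<1/\beta.
\]
This function is convex, being a product of positive, increasing and convex functions. Since $R$ increases with $Y$, the parabola lies on or below the graph and touches it at the chosen point. The two curves share their tangent there, so $X-kY\le X_k$ on the whole graph. The graph is parametrized by $X=1/(M_0(\Omega^2+\crit^2))$ and $Y=\crit X/\Omega$, with $\Omega>0$. Hence $H(\crit)\le X_k$, where
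\[
H(\sigma)=\max_{\Omega>0}\frac{\Omega-k\sigma}{M_0\Omega(\Omega^2+\sigma^2)}>0.
\]
The function $H$ is strictly decreasing, so $H(\sigma)<X_k$.

Take a machine in $\K$, with $M\ge M_0$ and $\sigma'=D/M\ge\sigma$. For $s=s_1+j\Omega\ne0$ with $s_1,\Omega\ge0$,
\[
\Real\big[(1+jk)\bar m\big]=M\big(s_1^2+\sigma's_1-\Omega^2+k\Omega(2s_1+\sigma')\big)\ge-M\Omega(\Omega-k\sigma'),
\]
and $|m|^2\ge M^2\Omega^2(\Omega^2+\sigma'^2)$. If $\Omega\le k\sigma'$, then $\Real[(1+jk)/m]\ge0$. Otherwise it is at least $-H(\sigma)$. In both cases
\[
X_k+\Real\frac{1+jk}{m}\ge X_k-H(\sigma)>0.
\]
This proves the lemma outside any fixed neighborhood of $s=0$. Near $s=0$, we have $1/m=1/(Ds)+O(1)$ uniformly on $\K$, and $\Real[(1+jk)/s]\ge\min(1,k)/|s|$. The bound therefore holds there as well, for a sufficiently small $\vartheta$.

\end{document}
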